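# Setting the Mining Difficulty with Uncle Blocks Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bitcoin computes its mining difficulty from timestamps, and proof-of-work Ethereum added uncle blocks as a correction. In both designs, security rests on a block interval chosen in advance to suit the network delay. In this paper, we show that uncle blocks can replace timestamps altogether. First, we give a difficulty rule that reads only the graph of blocks and their hashes. It uses no clock, no target interval, no delay bound and no estimate of the hash rate. Second, we analyze it under the heaviest-subtree rule, in a model with adversarial delays, unrestricted uncle references and no bandwidth limit. Fix $\varepsilon>0$ and consider a run of $N$ hash evaluations, with a security parameter of order $\log(N/\eta)$. Against any pool with at most $1/2-\varepsilon$ of the hash power, with probability $1-\eta$, every published block takes a permanent place in the ledger within $O_\varepsilon(\log(N/\eta))$ times the actual maximum delay. Finally, we show that under the heaviest-chain rule, no clockless difficulty rule can match our guarantees against a pool larger than $(3-\sqrt5)/2\approx38.2\%$.

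## I. Introduction

### A. Motivation

A proof-of-work (PoW) blockchain has to choose how hard its puzzles are. If they are too easy, honest miners waste their work on forks and a minority can defeat them. If they are too hard, the system is needlessly slow. Bitcoin fixes a block interval and uses timestamps to maintain it. The designer must therefore guess the network delay for the lifetime of the system, and the miners must keep time.

The difficulty rule is also what makes selfish mining [2] pay. Niu and Feng [1] compared two rules for Ethereum, one that ignores uncle blocks and one that counts them. They found that the second raises the profitability threshold considerably. Thus uncles carry information about the network that timestamps miss.

This suggests a more basic question: *do the uncles carry all the information that is needed?* What matters for security is the amount of hashing done during one network delay, and forks are a direct measurement of it. A protocol that steered by forks alone could run at the speed of whatever network it was deployed on.

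Rules of this kind have been proposed [5], but we know of no security proof for one. The obstacle is that the attacker controls the measurement. It can speed up the network to lower the difficulty and then slow it down. It can save stale blocks and release them together, so that they look like honest blocks that arrived late. It can also raise the difficulty of a private branch and gamble on a few very heavy blocks [6].

### B. Objective and Contributions

We answer the question affirmatively. Our rule does not aim at a fixed uncle rate. Instead, it looks at each block of the main chain and tests whether a majority of the work done below that block is in agreement. Where a test fails, the difficulty is raised in proportion to the work involved. A recent fork therefore has a small effect, while a persistent fork raises the difficulty until it is resolved. A minority cannot make the tests fail at an old block.

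Our contributions are the following.

- We give a PoW protocol whose only parameters are a resilience margin $\varepsilon$ and a security parameter $\kappa$. In a delay model without bandwidth limits, it is consistent and live against every strategy of a pool with at most $1/2-\varepsilon$ of the hash power. Blocks settle within $O_\varepsilon(\kappa)$ network delays. The delay is unknown to the protocol and may drift slowly (Theorem 1).
- We show that the rule finds the right difficulty. The honest difficulty is at most a constant times the work done in one delay. When miners are small and delays have recently stayed within a constant factor of each other, it is also at least a constant times that work.
- We show that the fork-choice rule matters. With the heaviest-chain rule, no clockless difficulty rule achieves our settlement and difficulty bounds against a pool above $(3-\sqrt5)/2$ (Theorem 2).

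These are asymptotic results, and our constants are far too large for deployment. Settlement means that the ledger stops changing. A client who wants to *know* that this has happened must supply its own bound on the delay.

Section II fixes notation, and Section III presents the protocol. Section IV analyzes it, and Section V treats the heaviest-chain rule. Sections VI–VIII contain discussion, related work and conclusions. The lemmas are proved in the Appendix.

## II. A Primer on Block Graphs

### A. Blocks and Links

Every block other than the genesis block has one parent and any number of reference links. Unlike in Ethereum, a link may point to any earlier block. Let $\mathrm{past}(y)$ be the set of blocks reachable from $y$ through parent and reference links, and let $\mathrm{past}^*(y)=\mathrm{past}(y)\cup\{y\}$. A set of blocks is *closed* if it contains the past of each of its members. A *path* is a set of blocks in which, of any two, one lies in the past of the other.

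The parent links form a tree. We write $v\preceq y$ if $v$ is $y$ or an ancestor of $y$, and we put

$$\mathrm{Sub}(v)=\{y: v\preceq y\},\qquad \mathrm{Des}(v)=\mathrm{Sub}(v)\setminus\{v\}.$$

A mined block $y$ has a hash $h(y)\in[0,1]$ and a *work* $w(y)$, which is the difficulty at which it was mined. The genesis block has work $0$. The work of a set is the sum over its members.

### B. Main Chain and Ledger

A *view* is a nonempty closed set of blocks. Its *main chain* is given by the heaviest-subtree rule, GHOST [7]. Start at the genesis block and repeatedly move to a child whose subtree has the most work in the view, until a leaf is reached. Ties are broken by the attacker.

The *ledger* includes the uncles, as in [8], [9]. Walk along the main chain, and at each block $b$ append the members of $\mathrm{past}^*(b)$ not yet listed, in a canonical topological order. Whenever $b$ is on the main chain, the ledger begins with a list of $\mathrm{past}^*(b)$ that depends only on $b$.

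## III. Mining without a Clock

### A. Mining Model

Since the protocol has no clock, we measure time in hash evaluations. An execution has steps $1,\dots,N$. At each step the attacker decides, based on the history, whether its pool or an honest miner makes the next evaluation.

That miner chooses a *template* $(p,P)$, where $P$ is a closed set of existing blocks and $p\in P$. The template determines an integer difficulty $D(p,P)\ge1$. A fresh uniform hash is drawn. If it is at most $1/D(p,P)$, a block with parent $p$ and past $P$ is created. Every step therefore produces one unit of work in expectation.

An honest miner takes $P$ to be its view and $p$ to be the end of its main chain. We call the resulting $D(p,P)$ the difficulty of the view. The pool may use any template and may withhold blocks for as long as it likes.

The pool has a fraction $\alpha\le 1/2-\varepsilon$ of the hash power, where $0<\varepsilon<1/2$. Throughout,

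$$K=\lceil 100/\varepsilon\rceil,\qquad \theta=1/K.$$

Thus $K>200$ and $1-\alpha\ge\frac12+100\theta$.

### B. Difficulty Rule

Fix an integer $\kappa$ and a template $(p,P)$. For $v\preceq p$, let

$$Z(v)=w\big(P\cap \mathrm{Des}(v)\big)$$

be the known work below $v$. We apply two tests to $v$.

*Disputed blocks.* For $v\prec u\preceq p$, let $v'$ be the child of $v$ that leads to $u$. The *support* of $u$ below $v$ is

$$S(v,u)=\big(P\cap\mathrm{Sub}(u)\big)\cup\big(\mathrm{past}(u)\cap\mathrm{Sub}(v')\big).$$

The remaining blocks below $v$ are uncles that either compete with $v'$ or were left unreferenced by $u$. We call $v$ *disputed* if $w(S(v,u))<(\frac12+\theta)Z(v)$ for some such $u$.

*Crowded blocks.* For an integer $d\ge1$, the *$d$-work* of a block is

$$w_d(y)=\max\{d,w(y)\}\cdot\mathbf 1[h(y)\le 1/d].$$

This is the work it would have had if no difficulty were below $d$. In particular, $w_1=w$. Put $d=\lfloor Z(v)/\kappa^2\rfloor$. We call $v$ *crowded* if $d\ge1$ and every path in $P\cap\mathrm{Des}(v)$ has fewer than

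$$w_d\big(P\cap\mathrm{Des}(v)\big)/(2d)$$

blocks with hash at most $1/d$.

> **Algorithm 1: The difficulty of a template $(p,P)$**
>
> 1. Set $D\leftarrow1$.
> 2. For each disputed $v\preceq p$, set $D\leftarrow\max\{D,\lfloor Z(v)/\kappa\rfloor\}$.
> 3. For each crowded $v\preceq p$, set $D\leftarrow\max\{D,\lfloor Z(v)/\kappa^2\rfloor\}$.
> 4. Return $D$.

Anyone holding a block and its past can check its difficulty in polynomial time.

**Remark 1.** With $u=v'$, the first test detects two branches of similar weight. With a later $u$, it detects a main chain that ignores the honest miners. The second test plays no part in resolving forks. It stops honest miners from producing blocks much faster than the network can carry them.

## IV. Analysis of the Difficulty Rule

### A. Network Model

At each step at least one honest miner is present. The attacker chooses the honest views, which consist of blocks mined at earlier steps. For real $t$, let $\mathrm{Pub}(t)$ consist of the genesis block, the honest blocks mined by time $t$, and all blocks that have been in an honest view by time $t$. This set is closed.

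A function $\Delta:\mathbb R\to[1,N]$ is a *delay profile* of an execution if the following hold.

- **(P1)** Every honest view at step $t$ contains $\mathrm{Pub}(t-\Delta(t))$.
- **(P2)** For all integers $0\le s<t\le N$, the pool has at most $\alpha(t-s)+\Delta(t)$ of the steps in $(s,t]$.
- **(P3)** For all $s,t$, we have $|\Delta(t)-\Delta(s)|\le\theta^8\kappa^{-2}|t-s|$.

A constant $\Delta$ gives the usual bounded-delay model. More generally, any $\Delta_0$ satisfying (P1) and (P2) yields the profile $\Delta(t)=\sup_s\{\Delta_0(s)-\theta^8\kappa^{-2}|t-s|\}$. Abrupt events such as partitions are therefore covered, with a bound that relaxes slowly around them. The protocol is never told $\Delta$.

A set of blocks *settles by time $t$* if it is contained in $\mathrm{past}^*(b)$ for a block $b$ that is on the main chain of every honest view at every step in $[t,N]$. Its members then have the same fixed positions in all honest ledgers.

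### B. Main Result

**Theorem 1.** *Let $0<\eta<1$, let $\lambda=\ln\big(20(K^7N)^4/\eta\big)$, and let $\kappa\ge K^{10}\lambda$. For every attacker, with probability at least $1-\eta$, the following hold for every delay profile $\Delta$ and every step $t$.*

*(a) (Settlement and liveness.) Put $t'=t+K^5\kappa\Delta(t)$. If $t'\le N$, then $\mathrm{Pub}(t)$ settles by time $t'$, and an honest block is mined in $(t,t']$.*

*(b) (Upper bound on the difficulty.) Every honest view at step $t$ has difficulty at most $K^6\Delta(t)$.*

*(c) (Lower bound on the difficulty.) Let $\delta$ satisfy $\Delta(t)\le\kappa\delta/K^7$ and $\kappa^2\delta\le t$. Suppose that at each step $i\in(t-\kappa^2\delta,t]$, no honest view contains an honest block mined after $i-\delta$. Then every honest view at step $t$ has difficulty at least $\delta/(4K)$.*

*(d) (Fair share.) If $t\ge K^7\kappa\Delta(t)$, the pool owns at most a fraction $\alpha+\varepsilon/25$ of the work in any honest ledger at step $t$.*

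**Remark 2.** Suppose the network makes $f$ evaluations per second and delivers blocks within $\tau$ seconds, so that $\Delta\approx f\tau$. By (a), blocks settle in $O_\varepsilon(\kappa\tau)$ seconds, whatever $f$ is. The designer needs only an upper bound on $\log(N/\eta)$.

**Remark 3.** The hypothesis of (c) models many small miners at distance at least $\delta$ from one another. Some such hypothesis is necessary, since a lone miner without a clock cannot measure any delay.

### C. Counting Work

Call step $i$ *$d$-shadowed* if some step in $[i-\theta d,i)$ drew a hash of at most $1/d$. Let $D_i$ be the difficulty used at step $i$.

**Lemma 1.** *With probability at least $1-\eta$, the following hold for all integers $0\le s<t\le N$ and $1\le d,M\le K^7N$.*

*(i) Take one of four classes of steps: pool steps, honest steps, honest $d$-shadowed steps, or honest steps that are not $d$-shadowed. Let $J$ be the set of steps $i\in(s,t]$ in this class with $D_i\le M$. For $e\in\{1,d\}$, the $e$-work mined in $J$ differs from $|J|$ by at most $\theta|J|+K\lambda\max\{M,e\}$.*

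*(ii) At most $2\theta(t-s)+\lambda d$ steps in $(s,t]$ are $d$-shadowed.*

The rest of the analysis is deterministic. Fix an execution satisfying Lemma 1 and a delay profile. Define the time scale

$$\ell(t)=K\kappa\Delta(t).$$

It has Lipschitz constant at most $\theta^7$, and $1\le\Delta\le\theta^{11}\ell$.

Let $n$ be the first step at which (b) fails, or $n=N$ if there is none. We stop the execution at step $n$ and discard the block mined at that step, if any. Every remaining honest step obeys (b).

For real $0\le s\le t\le n$, let $q(s,t)$ be the number of honest steps in $(s,t]$, and let $H(s,t)$ be the honest work mined there. Put $L=t-s$, and let $x$ be any point of $[s,t]$. Apply Lemma 1 with $M=\lfloor K^6\max_{[s,t]}\Delta\rfloor$. By (P3),

$$K\lambda M\le\theta^4\ell(x)+\theta^8L.$$

Rounding the endpoints and dropping step $n$ change the step counts by at most $3$. Together with (P2), this gives

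$$(1-\alpha-2\theta)L-\theta^3\ell(x)\le H(s,t)\le q(s,t)+2\theta L+\theta^3\ell(x). \tag{1}$$

The coefficient on the left is at least $\frac12+98\theta$. The same bounds hold for $d$-work when $d\le L/\kappa$, since then $K\lambda d\le\theta^9L$.

### D. Checkpoints

The pool's work cannot be bounded as directly, because it may use very large difficulties. We control it below a sequence of blocks that have already settled. These blocks exist only in the analysis.

A *checkpoint sequence* consists of blocks $b_0,b_1,\dots$ and integers $s_0,s_1,\dots$, where $b_0$ is the genesis block and $s_0=0$. Writing $\ell_j=\ell(s_j)$, we require the following for $j\ge1$.

- **(C1)** $s_{j-1}+K^2\ell_{j-1}\le s_j\le s_{j-1}+K^3\ell_{j-1}$.
- **(C2)** $\mathrm{past}^*(b_j)$ contains an honest block mined after $s_j$.
- **(C3)** $s_j+K^2\ell_j\le n$, and $b_j$ is on every honest main chain at all steps in $[s_j+K^2\ell_j,n]$.

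We will use four consequences.

1. By (C2), all descendants of $b_j$ are mined after $s_j$.
2. Since $t-\Delta(t)$ is increasing, $\mathrm{past}^*(b_j)\supseteq\mathrm{Pub}(s_j-\Delta(s_j))$.
3. We have $b_{j-1}\prec b_j$. Indeed, both are on a main chain at step $n$, the first exists by time $s_j$, and the second does not.
4. By (C1), $s_j+K^2\ell_j\le s_{j-1}+2K^3\ell_{j-1}$.

**Lemma 2.** *Let $(b_j,s_j)$ belong to a checkpoint sequence, let $t\in(s_j,n]$ be a step, and put $L=t-s_j$. Every template available at step $t$ with parent in $\mathrm{Sub}(b_j)$ has difficulty at most*

$$\max\{K^6\Delta(t),\,4KL/\kappa\}.$$

*Moreover, for any $x\in[s_j,t]$, the blocks of $\mathrm{Des}(b_j)$ mined by time $t$, published or not, satisfy*

$$\text{pool work}\le(\alpha+3\theta)L+\ell(x),\qquad \text{total work}\le(1+4\theta)L+\ell(x). \tag{2}$$

*The same holds for $d$-work when $d\le L/\kappa$.*

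**Lemma 3.** *A checkpoint sequence ending with $(b_j,s_j)$ can be extended whenever $s_j+2K^3\ell_j\le n$.*

### E. Proof of Theorem 1

Take a maximal checkpoint sequence, with last index $m$.

*Part (b).* By Lemma 3, $n-s_m<2K^3\ell_m$, and hence $\ell_m\le2\ell(n)$. Every honest main chain at step $n$ contains $b_m$. Also,

$$4K(n-s_m)/\kappa\le16K^5\Delta(n)\le K^6\Delta(n).$$

By Lemma 2, (b) holds at step $n$. So it never fails, and $n=N$.

*Part (a).* Let $i$ be the largest index with $s_i-\Delta(s_i)<t$. Then $s_i\le t+2\Delta(t)$. Since $x+2K^3\ell(x)$ is increasing in $x$,

$$s_i+2K^3\ell_i\le t+K^4\ell(t)=t'\le N.$$

Thus $b_{i+1}$ exists, and it is on every honest main chain from time $t'$ on. By the choice of $i$, $\mathrm{past}^*(b_{i+1})\supseteq\mathrm{Pub}(t)$. Finally, (1) gives $H(t,t')>0$.

*Part (c).* We may assume $\theta\delta\ge4$, since otherwise the claim is trivial. Put $L_0=\theta\kappa^2\delta$, so that $\ell(t)\le\theta^5L_0$. Let $i$ be the largest index with $L:=t-s_i\ge L_0$. On $[s_i,t]$ we have $\ell\le2\theta^5L$. Hence $s_{i+1}$ exists and is at most $s_i+\theta L$. It follows that $L\le2L_0$.

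Let $P$ be an honest view at step $t$. Its main chain contains $b_i$. The honest blocks mined in $(s_i+\theta L,\,t-\theta L]$ lie in $P\cap\mathrm{Des}(b_i)$. By (1) and (2), $L/2\le Z(b_i)\le2L$. So $d=\lfloor Z(b_i)/\kappa^2\rfloor$ lies in $[\theta\delta/4,\,4\theta\delta]$.

By the same estimates, the honest $d$-work in $P\cap\mathrm{Des}(b_i)$ is at least $(\frac12+95\theta)L$, while the pool's $d$-work $A$ in this set is at most $L/2$. Honest blocks on a path in this set are mined at least $\delta$ steps apart. If such a path has $k$ blocks with hash at most $1/d$, then

$$kd\le A+d(L/\delta+1)\le A+5\theta L<\tfrac12\Big(A+(\tfrac12+95\theta)L\Big).$$

So $b_i$ is crowded, and the difficulty is at least $d$.

*Part (d).* On $[0,t]$ we have $\ell\le2\theta^6t$. By (a), the ledger contains $\mathrm{Pub}((1-\theta)t)$. By (1), its honest work is at least $(1-\alpha-4\theta)t$. By (2) with $j=0$, its pool work is at most $(\alpha+4\theta)t$. The pool's share is therefore at most $\alpha+4\theta\le\alpha+\varepsilon/25$. ∎

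## V. Comparison with the Heaviest-Chain Rule

As noted in [1], Ethereum did not in fact choose its main chain by subtree weight. We now show that this choice matters once clocks are removed.

In this section, the main chain of a view is a chain of parent links with the greatest total work. A *clockless rule* is any difficulty function of the template's links and hashes. It may depend on $N$ and $\alpha$.

Call a protocol *$B$-responsive* if, for every constant $\Delta$ and every attacker that respects (P1) and (P2), the following hold together with probability at least $9/10$:

- all honest difficulties are at most $B\Delta$;
- for every step $t\le N-B\Delta$, an honest block is mined in $(t,t+B\Delta]$, and $\mathrm{Pub}(t)$ settles by time $t+B\Delta$.

Theorem 1 gives $B=O(\log N)$ for every fixed $\alpha<1/2$.

**Theorem 2.** *Let $(3-\sqrt5)/2<\alpha<1/2$. There is a constant $C=C(\alpha)$ such that, for all integers $B\ge1$ and $N\ge CB^2$, no clockless rule makes the heaviest-chain protocol $B$-responsive.*

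*Proof.* Suppose that one does. Call step $i$ *marked* if $\lfloor\alpha i\rfloor>\lfloor\alpha(i-1)\rfloor$. We compare three scenarios, with a fixed tie-breaking rule.

*Scenario 1.* A single honest miner takes every step, and $\Delta=1$. Its blocks form one chain. With probability at least $9/10$, its difficulty never exceeds $B$.

*Scenario 2.* An honest miner $F$ takes the unmarked steps. The pool takes the marked steps and behaves like an honest miner $G$. Each sees its own blocks at the next step, and the other's blocks after $3B$ steps. Since $F$ is the only honest miner, $\Delta=1$ is valid.

We claim that, when the guarantees hold, no block of $G$ is ever on the main chain of $F$. Suppose such a block $y$ is mined at step $i$, so that $i+3B\le N$. Then $F$ mines a block $f$ in $(i,i+B]$. Some block $b$ with $f\in\mathrm{past}^*(b)$ stays on the main chain of $F$ from step $i+2B$ on. At that step $F$ has not seen $y$, so $y\not\preceq b$. Both blocks are later on one chain, so $b\prec y$. This is impossible, because $f$ was mined after $y$.

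*Scenario 3.* Both $F$ and $G$ are honest. They reproduce Scenario 2 using only the unmarked steps. No two marked steps are consecutive, so $\Delta=8B$ is valid. On the marked steps, the pool privately reproduces Scenario 1. It shows its chain to $F$ at step $N$.

Since the rule is clockless, both reproductions have their original distributions. Now $F$ has $(1-\alpha)^2N+O(1)$ steps, and the pool has $\alpha N+O(1)$. Consider either miner's steps of difficulty at most $B$. The work mined at these steps, minus their number, is a martingale with variance at most $BN$. By Chebyshev's inequality, it exceeds $\sqrt{10BN}$ in absolute value with probability at most $1/10$.

Hence, with probability at least $6/10$, the pool's chain outweighs every other chain known to $F$ by at least

$$\big(\alpha-(1-\alpha)^2\big)N-2\sqrt{10BN}-O(1).$$

Our assumption on $\alpha$ says that $\alpha>(1-\alpha)^2$, so this is positive when $C$ is large. The ledger of $F$ at step $N$ then contains no honest block. But with probability at least $9/10$, an honest block has settled by time $1+16B^2\le N$. This is a contradiction. ∎

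## VI. Discussion

*Selfish mining.* Suppose that every block in the ledger, regular or not, is paid in proportion to its work. By Theorem 1(d), the pool's relative revenue is then at most $\alpha+\varepsilon/25$ under every strategy, and the designer may take $\varepsilon$ as small as desired. This fairness comes from including all honest work, as in FruitChains [10]. What is new is that it survives when the pool can manipulate a clockless difficulty rule. Under this payment rule, issuance follows work rather than a calendar. We make no claim that honest mining is a strict best response.

*Confirmation.* Miners never need a delay bound, but a client that declares a transaction final does. If the client's bound is wrong, only that client's decision is affected. Our result is therefore consistent with the impossibility of finality when both the delay and the participation level are unknown [11], [12].

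*Bandwidth.* Our model does not charge for the number of blocks sent. Theorem 1(c) limits the rate of honest blocks. However, the pool can still produce cheap blocks near the genesis block, and the model requires honest miners to relay them. A practical version would need to filter such blocks.

## VII. Related Work

Following the discovery of selfish mining by Eyal and Sirer [2], Niu and Feng [1] and Grunspan and Pérez-Marco [3] studied the benefit of counting stale blocks in the difficulty adjustment. NC-Max [4] adjusts the block interval to reach a target orphan rate. All of these rules use timestamps. The idea of steering by the shape of the block graph alone appears in McElrath's Braidpool and in a proposal by zawy [5], which targets the number of parents per block.

Security under variable difficulty was first proved by Garay, Kiayias and Leonardos [13]. Garay, Kiayias and Shen later replaced the global clock by imperfect local clocks [14], and recently obtained adjustment in constant time [15]. This line of work aims to hold the block rate near a prescribed value in real time. Our protocol has no prescribed rate.

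The closest earlier protocol is GHAST, by Li, Long and Yang [9]. It switches to heavier blocks when an old main-chain block has no dominant child, and our first test builds on this idea. GHAST achieves logarithmic settlement time against a minority attacker. However, its parameters are chosen for a given delay and block rate, and it measures age with a separate Nakamoto chain. In our rule, the disputed work itself supplies the scale. We must therefore handle unbounded block weights that the attacker can influence.

DAG KNIGHT [16] removes the delay bound from the ordering rule, tolerates any minority, and leaves confirmation to the client. It takes the block rate as given, whereas our subject is how to set that rate. To our knowledge, Theorem 1 is the first security proof for a PoW difficulty adjustment that uses neither clocks nor a delay bound.

Among our tools, Lemma 4 is related to the fresh-block argument of Kiayias and Panagiotakos [17]. Sampling blocks by their hash values is familiar from proofs of proof-of-work [18].

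## VIII. Conclusion and Future Work

We have shown that, in the delay model without bandwidth limits, uncle blocks contain enough information to set the mining difficulty. Under the heaviest-subtree rule, they yield a ledger that tolerates any pool bounded away from one half and settles within logarithmically many actual network delays. Under the heaviest-chain rule, the same guarantees are impossible above $38.2\%$.

Three questions remain. The first is whether a similar rule works with practical constants. The second is whether the result survives a bandwidth limit. The third is whether the bound in Theorem 2 is attained.

## Appendix

### A. Proof of Lemma 1

Fix $s,t,d,M$. For (i), put $M'=\max\{M,e\}$. Whether $i\in J$ is decided before the hash of step $i$ is drawn. For $i\in J$, the $e$-work $X_i$ mined at that step lies in $[0,M']$. Its conditional mean is $1$, and its conditional variance is at most $M'$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

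$$\mathbb E\exp\Big(\pm\frac{\theta}{M'}\sum_{i\in J}(X_i-1)-\frac{\theta^2}{M'}|J|\Big)\le1.$$

By Markov's inequality, each side of (i) fails with probability at most $\exp(-\lambda)$.

For (ii), let $Y$ count the steps in $(s,t]$ with hash at most $1/d$. Then $\mathbb E\exp(Y)\le\exp(2(t-s)/d)$. So $Y\le2(t-s)/d+\lambda$, except with probability $\exp(-\lambda)$. At most $\theta d(1+Y)$ steps in $(s,t]$ are shadowed, which gives (ii).

There are $17$ events for each of at most $(K^7N)^4$ choices of $(s,t,d,M)$. A union bound completes the proof. ∎

### B. Proof of Lemma 2

We first note that the difficulty bound implies (2). Apply Lemma 1 to the pool steps in $(s_j,t]$, with

$$M=\Big\lfloor\max\big\{K^6\max_{[s_j,t]}\Delta,\ 4KL/\kappa\big\}\Big\rfloor.$$

The pool's work in $\mathrm{Des}(b_j)$ exceeds its number of steps by at most $2\theta L+\theta^3\ell(x)$. Combining this with (P2) gives the first bound in (2). Adding (1) gives the second. The argument for $d$-work is the same.

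We prove the difficulty bound by induction on $t$, for all $j$ at once. We may thus use (2) for the blocks mined before step $t$. Let $(p,P)$ be a template with $b_j\preceq p$. If its difficulty exceeds the bound, the block $v\preceq p$ responsible satisfies

$$Z:=Z(v)>\max\{K^5\ell(t),\,4K(t-s_j)\}. \tag{3}$$

Moreover, either $v$ is disputed, or $v$ is crowded and $\lfloor Z/\kappa^2\rfloor>K^6\Delta(t)$. We rule out both cases.

Let $i\le j$ be the largest index with $b_i\preceq v$, and put $T=t-s_i$. By (2) and (3), $Z\le(1+4\theta)T+\theta^5Z$. Therefore

$$Z\le(1+5\theta)T,\qquad t-s_j\le\theta T/2,\qquad \ell\le2\theta^5T\ \text{ on }[s_i,t].$$

In particular $i<j$, and the child $v'$ of $v$ leading to $p$ satisfies $v'\preceq b_{i+1}$.

For $i\le k<j$, the interval

$$G_k=\big(s_k-\Delta(s_k),\ s_{k+1}+K^2\ell_{k+1}\big]$$

has length at most $3K^3\ell_k\le\theta T$. Put $G_j=\emptyset$ and $I=(s_i+\theta T,\,t-\theta T]$. Every honest block mined in $I$ lies in $\mathrm{Sub}(b_{i+1})\subseteq\mathrm{Sub}(v')$. It also lies in $\mathrm{past}^*(b_j)\subseteq P$.

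*Case 1: $v$ is disputed.* Let $v\prec u\preceq p$, and let $k\le j$ be the largest index with $b_k\preceq u$. Honest blocks mined by time $s_k-\Delta(s_k)$ lie in $\mathrm{past}^*(u)$. If $k=j$, this covers all of $I$. If $k<j$, the honest blocks mined after $G_k$ lie in $\mathrm{Sub}(b_{k+1})\subseteq\mathrm{Sub}(u)$.

So $S(v,u)$ contains every honest block mined in $I\setminus G_k$. This set consists of at most two intervals, of total length at least $(1-3\theta)T$. By (1),

$$w(S(v,u))\ge(\tfrac12+94\theta)T\ge(\tfrac12+\theta)Z.$$

This holds for every $u$, so $v$ is not disputed. The calculation used only (3), and it also shows that $Z\ge T/2$.

*Case 2: $v$ is crowded and $d:=\lfloor Z/\kappa^2\rfloor>K^6\Delta(t)$.* Here $T/(4\kappa^2)\le d\le2T/\kappa^2$. By (P3), on $[s_i,t]$ we have

$$K^6\Delta\le d+\theta^2T/\kappa^2\le(1+\theta)d.$$

Consider the honest blocks with hash at most $1/d$ that are mined in $I$ at steps that are not $d$-shadowed. Any two of them are more than $\theta d\ge\Delta$ steps apart. They therefore form a path in $P\cap\mathrm{Des}(v)$. Each has $d$-work at most $(1+\theta)d$.

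By (P2), $I$ contains at least $(\frac12+97\theta)T$ honest steps. By Lemma 1(ii), at most $3\theta T$ of them are shadowed. By Lemma 1(i), our path has $d$-work at least $(\frac12+92\theta)T$. Its number of blocks is thus at least

$$\frac{(\frac12+92\theta)T}{(1+\theta)d}\ge\frac{(1+5\theta)T}{2d}\ge\frac{w_d(P\cap\mathrm{Des}(v))}{2d},$$

where the last step uses (2). So $v$ is not crowded. ∎

### C. Proof of Lemma 3

The proof has three parts. We choose a starting time after which the pool publishes slowly. We then prove a general convergence lemma, and finally apply it twice.

#### 1) Choosing the starting time

Let $R(x)$ be the pool's work in $\mathrm{Des}(b_j)\cap\mathrm{Pub}(x)$. Put $x_0=\lceil s_j+K^2\ell_j\rceil$, and let $s$ maximize $R(x)-x/2$ over the integers in $[x_0,n]$. Then

$$R(t)-R(s)\le(t-s)/2\qquad\text{for all integers }t\in[s,n]. \tag{4}$$

Note that (4) also covers blocks withheld before time $s$. Comparing $s$ with $x_0$ and using (2),

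$$(s-x_0)/2\le R(s)\le(\tfrac12-97\theta)(s-s_j)+\ell_j.$$

Hence $97\theta(s-s_j)\le K^2\ell_j$. So $s_{j+1}=s$ satisfies (C1), and $s+K^2\ell(s)\le s_j+2K^3\ell_j\le n$. From step $s$ on, every honest main chain contains $b_j$.

Define

$$r=\lceil2\Delta(s)\rceil,\qquad d=Kr,\qquad z=\kappa d.$$

Then $2\ell(s)\le z\le3\ell(s)$. On $[s,s+K^2\ell(s)]$ we have $\Delta\le r$ and $\ell\le z$. By (1), any subinterval of length at most $2r$ contains honest work at most $2\theta^3z$.

Call an honest block *light* if its difficulty is less than $d$. In the template of a light block, no ancestor $v$ with $Z(v)\ge z$ is disputed.

#### 2) Convergence

**Lemma 4.** *Let $\mathcal C$ be a set of blocks that is closed under taking ancestors and contains no honest block mined after $s$. Let $t_0,t_1$ be integers with*

$$s+2r\le t_0\le s+50\theta(t_1-s),\qquad s+z\le t_1\le s+K^2\ell(s).$$

*Suppose that in the template of every light block mined in $(t_0,t_1]$, each ancestor $v\in\mathcal C$ has $Z(v)\ge z$. Then some block outside $\mathcal C$ is on every honest main chain at all steps in $[t_1,n]$.*

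*Proof.* Put $L=t_1-s\ge z$. The *exit* of an honest block $c$ mined after $s$ is the first block outside $\mathcal C$ on the chain from the genesis block to $c$. Of two different exits, neither is an ancestor of the other.

Call an honest block *clean* if it is mined in $(t_0,t_1-r]$ at a step that is not $d$-shadowed. Call the other honest blocks mined in $(t_0-r,t_1]$ *dirty*. By Lemma 1, the dirty work is at most

$$4\theta^3z+(1+\theta)(2\theta L+\lambda d)+K^7\lambda r\le3\theta L.$$

By (1), $H(t_0,t_1)>3\theta L$, so a clean block exists.

Let $c_1$ be the first clean block. Given $c_k$, with mining step $\tau_k$ and exit $x_k$, let $c_{k+1}$ be the first clean block mined at or after $\tau_k+r$ whose exit is not $x_k$. The sequence ends with some $c_m$. We will show that $x_m$ is the required block.

*Step 1: Concurrent disagreement is rare.* Call a clean block a *stray of $c_k$* if it is mined in $(\tau_k-r,\tau_k+r)$ and its exit is not $x_k$.

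Suppose $c_k$ has a stray. Of these two blocks, let $c$ be the earlier and $c'$ the later. Then $c$ is light, since otherwise $c'$ would be mined at a $d$-shadowed step. Their chains part at a block $v\in\mathcal C$ with $b_j\preceq v$. Let $y\preceq c$ and $y'\preceq c'$ be the two children of $v$.

In the template of $c$ we have $Z(v)\ge z$. So $v$ is not the parent of $c$, which is a leaf of that view, and $v$ is not disputed. Taking $u=y$ in the definition shows that, in $\mathrm{past}(c)$, the subtree of $y$ outweighs that of $y'$ by at least $2\theta z$. In $\mathrm{past}(c')$, the subtree of $y'$ weighs at least as much as that of $y$.

Both pasts lie between $\mathrm{Pub}(\tau_k-2r)$ and $\mathrm{Pub}(\tau_k+r)$. Hence

$$w\Big(\mathrm{Des}(b_j)\cap\big(\mathrm{Pub}(\tau_k+r)\setminus\mathrm{Pub}(\tau_k-2r)\big)\Big)\ge2\theta z.$$

The $\tau_k$ are at least $r$ apart, so each block is counted here for at most three values of $k$. By (1) and (4), the work of $\mathrm{Des}(b_j)$ that enters $\mathrm{Pub}$ during $(s,t_1]$ is at most $2L$. So at most $3KL/z$ of the $c_k$ have strays. The total work of the strays is at most $(3KL/z)\cdot2\theta^3z\le\theta L$.

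Call dirty blocks and strays *bad*. The bad work is at most $4\theta L$.

*Step 2: The pool pays for each change of exit.* Suppose some honest main chain at a step in $[t_1,n]$ misses $x_m$. Let $\tau$ be the first such step, and let $V_{m+1}$ be the corresponding view. For $k\le m$, put $V_k=\mathrm{past}(c_k)$. By (P1),

$$\mathrm{Pub}(s)\subseteq V_1,\qquad V_k\cup\{c_k\}\subseteq\mathrm{Pub}(\tau_k)\subseteq V_{k+1}.$$

For $k=m$, this uses $\tau-\Delta(\tau)\ge t_1-r\ge\tau_m$. Put $E_k=(V_{k+1}\setminus V_k)\cap\mathrm{Des}(b_j)$.

The view $V_{k+1}$ contains $x_k$, but its main chain does not. That main chain therefore leaves the chain of $c_k$ at a block $v$ with $b_j\preceq v\prec x_k$. Let $y\preceq x_k$ be the child of $v$ toward $c_k$, and let $y'$ be the child on the main chain of $V_{k+1}$.

In $V_k$, the subtree of $y$ weighs at least as much as that of $y'$. (If $y=c_k$, both weights are zero.) In $V_{k+1}$, the reverse inequality holds. Subtracting gives

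$$w(E_k\cap\mathrm{Sub}(x_k))\le w(E_k\cap\mathrm{Sub}(y))\le w(E_k\cap\mathrm{Sub}(y'))\le w(E_k\setminus\mathrm{Sub}(x_k)). \tag{5}$$

We claim that every honest block in $E_k$ that is not bad lies in $\mathrm{Sub}(x_k)$. Such a block is mined after $\tau_k-r$, and before $\tau_{k+1}$ (before $\tau$ if $k=m$). There are two cases.

- It is mined after $t_1$. Then $k=m$, and the claim follows from the choice of $\tau$.
- It is mined by $t_1$, and so is clean. If it is mined before $\tau_k+r$, its exit is $x_k$ because it is not a stray. Otherwise its exit is $x_k$ by the construction of the sequence.

Now sum (5) over $k$. The right side counts only pool blocks and bad blocks. By (4), it is at most $(\tau-s)/2+4\theta L$. The left side counts every honest block mined in $(t_0,\tau-\Delta(\tau)]$ that is not bad, since such a block lies in $V_{m+1}\setminus V_1$. As $L\le\tau-s$, we obtain

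$$H(t_0,\tau-\Delta(\tau))\le(\tfrac12+8\theta)(\tau-s).$$

On the other hand, $t_0-s\le50\theta(\tau-s)$, and $\Delta(\tau)\le\theta(\tau-s)$ by (P3). So (1) gives

$$H(t_0,\tau-\Delta(\tau))\ge(\tfrac12+98\theta)(1-51\theta)(\tau-s)-\theta^3z\ge(\tfrac12+46\theta)(\tau-s).$$

This contradiction proves Lemma 4. ∎

#### 3) Constructing the checkpoint

*First application: resolving old forks.* Let

$$\mathcal C_1=\{v:\ w(\mathrm{Pub}(s)\cap\mathrm{Des}(v))\ge z\},\qquad t_0=s+2r,\qquad t_1=s+z.$$

The set $\mathcal C_1$ is closed under ancestors and is contained in $\mathrm{Pub}(s)$. Every honest view after $t_0$ contains $\mathrm{Pub}(s)$, so Lemma 4 applies. It gives a block $x\notin\mathcal C_1$ that is on every honest main chain from step $s+z$ on. If $x\prec b_j$, replace $x$ by $b_j$. In either case,

$$b_j\preceq x,\qquad w(\mathrm{Pub}(s)\cap\mathrm{Des}(x))<z. \tag{6}$$

*Second application: including new honest blocks.* Let $\mathcal C_2$ be the set of blocks $v$ such that $\mathrm{past}^*(v)$ contains no honest block mined after $s$. Put

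$$t_0=s+Kz,\qquad t_1=s+\lfloor K^2\ell(s)\rfloor.$$

Since $t_1-s\ge K^2z/4$, these times are admissible in Lemma 4. We check its remaining hypothesis.

Let $c$ be a light block mined at step $\tau\in(t_0,t_1]$, with past $P$. Put $T=\tau-s$, so that $z\le\theta T$. Let $u$ be the last ancestor of $c$ in $\mathcal C_2$. It suffices to show that $Z(u)\ge z$. Suppose not.

Let $Y$ be the set of honest blocks mined in $(s+z,\tau-r]$. Then $Y\subseteq P\cap\mathrm{Des}(x)$, and $w(Y)\ge(\frac12+96\theta)T$ by (1). Hence $Z(x)\ge z>Z(u)$, and so $x\prec u$. We have

$$S(x,u)\subseteq\big(P\cap\mathrm{Des}(u)\big)\cup\big(\mathrm{past}^*(u)\cap\mathrm{Des}(x)\big).$$

The first set has work less than $z$. In the second set, the blocks in $\mathrm{Pub}(s)$ have work less than $z$ by (6). Its other blocks belong to the pool, because $u\in\mathcal C_2$, and they have work at most $T/2$ by (4). Therefore

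$$w(S(x,u))\le(\tfrac12+2\theta)T.$$

The set $Y$ is disjoint from $\mathrm{past}^*(u)$. So the work of $P\cap\mathrm{Des}(x)$ outside $S(x,u)$ is at least $w(Y)-z\ge(\frac12+95\theta)T$. It follows that $w(S(x,u))<Z(x)/2$. Thus $x$ is disputed and $Z(x)\ge z$, which contradicts the lightness of $c$.

Lemma 4 now gives a block $b_{j+1}\notin\mathcal C_2$ that is on every honest main chain at all steps in $[t_1,n]$. Together with $s_{j+1}=s$, it satisfies (C1)–(C3). This proves Lemma 3. ∎
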